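# DISCRETE DENOISING FOR SINGULAR CHANNELS WITH MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual binary sequence is observed through additive noise whose law is known and stationary, with summable $\beta$-mixing coefficients. Zhang and Weissman gave a universal denoiser for such channels when all block channel matrices are invertible. We ask what a singular matrix costs. The minimax regret against sliding-window denoisers, for the worst single-letter loss, turns out to have a gap. It is of order $n^{-1/2}$ for a non-singular channel. For a singular channel and a wide enough window, it is of larger order than $n^{-1/4}$. Every exponent in $[0,1/4]$ occurs, so the possible regret exponents form exactly the set $[0,1/4]\cup\{1/2\}$. The converse bounds the regret below by the inverse square root of a mixing length. We attain this bound for two classical noise models. The regret is of order $(\log n)^{-1/2}$ for a family of singular Gilbert–Elliott channels. It is $n^{-1/(2\gamma)+o(1)}$ for every singular aperiodic renewal channel whose gaps between errors have finite variance and tail index $\gamma$. Thus, on a singular channel, long memory in the noise is what makes fast learning possible.

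## 1. Introduction

The discrete universal denoiser of [14] learns to perform as well as the best sliding-window rule by inverting the matrix of a memoryless channel. For a fixed window its regret is of order $n^{-1/2}$, and Viswanathan and Ordentlich [13] proved a matching lower bound. Zhang and Weissman [15] extended the scheme to noise with memory, and fast implementations were given in [8]. Two hypotheses are used in [15]: the noise has summable mixing coefficients, and the channel matrix of every finite window is non-singular. The second is argued there to be necessary, because the output law on a singular window does not determine the input law on that window. Other failures of identifiability have been studied for memoryless channels [6, 7].

When the noise has memory, information lost in one window may be recoverable from much longer ones. We ask how quickly it can be recovered. The answer puts the two hypotheses of [15] in opposition: once a matrix is singular, faster mixing forces slower learning. Finitely dependent noise allows no learning, exponential mixing allows a logarithmic rate at best, and summable mixing allows polynomial rates with exponent up to $1/4$.

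The nearest analogue we know is density deconvolution with an error characteristic function that has zeros. Consistency can survive such zeros [5], and their effect on rates is studied in [9, 1]. There, a lost frequency is recovered from nearby frequencies. Here, a lost parity is recovered from products of many of its translates. Our lower bound uses two priors with matching moments, and our upper bounds estimate an approximation of the target almost without bias. Both are standard strategies (see, e.g., [4]).

Section 2 gives the setting, the denoiser and the main results. Section 3 constructs estimators for Gilbert–Elliott and renewal noise, and Section 4 concludes. The converse is proved in Appendix A, and two lemmas on renewal noise in Appendix B.

## 2. Singular Channels

### 2-A. Problem Setting

Write the binary alphabet as $\{\pm1\}$, so that the additive channel becomes $Z_t=x_tN_t$. The noise $\{N_t\}_{t\in\mathbb Z}$ is stationary with known law. An *error* is a time with $N_t=-1$. The error rate is $\delta\in(0,1)$, and $m=EN_0=1-2\delta$. For finite $B\subset\mathbb Z$ put
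$$x_B=\prod_{t\in B}x_t,\qquad \varphi(B)=EN_B .$$

The channel matrix $\Pi_{-k}^k$ of the window $[-k,k]$ has the parities $x_B$, $B\subseteq[-k,k]$, as eigenvectors, with eigenvalues $\varphi(B)$ (cf. [15, Theorem 4]). Call $A$ *null* if $\varphi(A)=0$, and call the channel *singular* if it has a null set. A null set $A\subseteq[-k,k]$ is *relevant at order $k$* if $\varphi(A\triangle\{0\})\ne0$.

For $t\ge1$ let $\beta(t)$ be the total variation distance between the law of $(N_{-\infty}^0,N_t^\infty)$ and the product of its two marginals [3]. Put $\beta(t)=1$ for $t\le0$.

**Assumption 1.** $\sum_{t\ge1}\beta(t)<\infty$.

This is stronger than the mixing hypothesis of [15]. It holds for finite-window functions of i.i.d. variables, and for hidden Markov noise with a finite, irreducible, aperiodic state chain. Since $\beta$ is non-increasing, it implies $t\beta(t)\to0$.

We use two standard consequences of the definition. If $U$ and $V$ are functions of $N_{-\infty}^0$ and $N_t^\infty$ respectively, both bounded by 1, then
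$$|\mathrm{Cov}(U,V)|\le E\big|E[V\mid N_{-\infty}^0]-EV\big|\le2\beta(t).\tag{1}$$
Also, the joint law of the noise on $J$ intervals at mutual distance at least $t$ is within $2J\beta(t)$, in $\ell^1$, of the product of their laws.

Write $\langle a_t\rangle=(n-2k)^{-1}\sum_{t=k+1}^{n-k}a_t$. For a loss $\Lambda:\{\pm1\}^2\to[0,1]$ and an $n$-block denoiser $\hat X$, let
$$L_{\hat X}=\big\langle\Lambda(x_t,\hat X_t(Z^n))\big\rangle,\qquad D_k=\min_f\big\langle\Lambda(x_t,f(Z_{t-k}^{t+k}))\big\rangle .$$
Thus $D_k$ is the loss of the best sliding-window rule in hindsight. The minimax regret is
$$R_n(k)=\sup_\Lambda\ \min_{\hat X}\ \max_{x^n}\ E\,[L_{\hat X}-D_k].$$
Constants $c,C>0$ may depend on the channel and on $k$, but not on $n$ or $x^n$. For a signed measure, $\|\cdot\|$ is the $\ell^1$ norm.

### 2-B. Derivation of the Denoiser

Let Assumption 1 hold. Denoising reduces to estimating the parity averages $\theta_A=\langle x_{A+t}\rangle$.

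**Lemma 1.** *Suppose that each null set $A$ relevant at order $k$ has an estimator with $\max_{x^n}E|\hat\theta_A-\theta_A|\le\varepsilon_n$. Then $R_n(k)\le C(\varepsilon_n+n^{-1/2})$. The bound is achieved by applying one sliding-window rule, selected from the data.*

*Proof.* For every rule $f$, the function $\Lambda(x_0,f(z))$ is a linear combination of the monomials $z_B$ and $x_0z_B$, $B\subseteq[-k,k]$, with coefficients bounded by 1. The averages $\langle Z_{B+t}\rangle$ are observed. With $A=B\triangle\{0\}$, (1) shows that
$$\langle x_tZ_{B+t}\rangle=\langle x_{A+t}N_{B+t}\rangle$$
is within $Cn^{-1/2}$ of $\varphi(B)\theta_A$ in $L^2$.

If $\varphi(B)=0$, nothing needs to be estimated. If $\varphi(A)\ne0$, then $\langle Z_{A+t}\rangle/\varphi(A)$ estimates $\theta_A$ within $Cn^{-1/2}$. In the remaining case $A$ is a relevant null set, and we use $\hat\theta_A$.

This estimates the losses of all rules, with expected maximal error at most $C(\varepsilon_n+n^{-1/2})$. A rule of least estimated loss exceeds $D_k$ by at most twice the maximal error. □

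Now fix a null set $A\subseteq[-k,k]$ and a spacing $q>2k$, and put $\eta_j=N_{A+jq}$. The parities $Z_{A+t+jq}$ are the clean parities $x_{A+t+jq}$ multiplied by a copy of the mean-zero process $\eta$. For a function $g$ of $w$ signs, write
$$\nu g(y)=E\,g(y_1\eta_1,\dots,y_w\eta_w).$$
The operator $\nu$ annihilates linear functions, so $\nu G=\sum_jy_j$ has no solution. An approximate solution is enough.

**Lemma 2.** *Let $Mq\le n/3$, let $w_1,\dots,w_J$ divide $M$, and let $g_i$ be a function of $w_i$ signs. For $y\in\{\pm1\}^M$ put $G(y)=\sum_i\sum_Ig_i(y|_I)$, where $I$ runs over the $M/w_i$ consecutive blocks of length $w_i$. Suppose that $|\nu G(y)-\sum_jy_j|\le\Theta$ for all $y$. Then some estimator satisfies, for all $x^n$,*
$$E|\hat\theta_A-\theta_A|\le\frac\Theta M+\frac{CMq}{n}+\frac C{\sqrt n}\sum_{i=1}^J\frac1{w_i}\Big(qw_i\|\nu(g_i^2)\|_\infty+\|g_i\|_\infty^2\sum_{d\ge qw_i}\beta(d)\Big)^{1/2}.\tag{2}$$

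*Proof.* Let $\hat\theta_A$ be the average of $M^{-1}G(Z_{A+t+q},\dots,Z_{A+t+Mq})$ over $0\le t<n-Mq-k$. The first two terms of (2) bound its bias.

Consider the time average of a single summand $g_i(\cdot|_I)$. At lags below $2qw_i$, the covariances are at most $\|\nu(g_i^2)\|_\infty$. At a larger lag $d$, they are at most $2\|g_i\|_\infty^2\beta(d-qw_i)$. This bounds the variance of that average. Adding the standard deviations over $I$ and $i$ gives the last term. □

### 2-C. The Minimax Regret

Our main result is the following.

**Theorem 1.** *Among channels satisfying Assumption 1:*

1. *If the channel is non-singular, then $R_n(k)\asymp n^{-1/2}$ for every $k$.*
2. *If $\Pi_{-k_0}^{k_0}$ is singular, then $n^{1/4}R_n(k)\to\infty$ for every $k\ge2k_0$.*
3. *For every $a\in[0,1/4]$ there is a singular channel for which $R_n(k)\to0$ and $R_n(k)=n^{-a+o(1)}$ for every $k$.*

The upper bound in the first item is essentially that of [15]. The third item comes from two families of channels.

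**Example 1 (Balanced burst noise).** Consider a Gilbert–Elliott channel with crossover probabilities $\varepsilon_G\ne\varepsilon_B$. Let the state transition probabilities be positive, with $P_{GB}\ne P_{BG}$ and $\lambda=1-P_{GB}-P_{BG}>0$. Suppose that $\delta=1/2$, as happens for
$$(\varepsilon_G,\varepsilon_B,P_{GB},P_{BG})=(0.01,\ 0.8,\ 0.049,\ 0.030).$$
Then $\{0\}$ is null and relevant at every order, and every $\Pi_{-k}^k$ is singular.

**Example 2 (Renewal errors).** Let the errors form a stationary renewal process whose spacing $\xi\ge1$ has an aperiodic law with
$$E\xi^2<\infty,\qquad P(\xi>t)=t^{-\gamma+o(1)},\qquad 2\le\gamma<\infty.\tag{3}$$
Renewal errors with power-law spacings, though with heavier tails, were proposed by Berger and Mandelbrot [2].

Suppose that $\xi\ge h$ and $E\xi=2h$ for an integer $h\ge1$. Then $A=\{0,\dots,h-1\}$ contains one error with probability $1/2$, and otherwise none. So $A$ is null. It is relevant at all orders $k\ge h-1$, because $\varphi(A\setminus\{0\})=1/h$.

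Such laws exist for every $h$ and $\gamma$: give a small weight to the desired tail, and adjust the mean using positive masses at $h$, $h+1$ and $3h$. For $\gamma=2$, use a tail of order $(t\log t)^{-2}$. Singular channels therefore occur at arbitrarily small error rates $1/(2h)$.

Define the *mixing length*
$$\ell_n=\min\{\ell\ge1:\ n\beta(\ell)\le\ell\}.$$
Theorem 1 follows from three more precise statements. The first is proved in Appendix A, and the other two in Section 3.

**Theorem 2.** *Under Assumption 1, $R_n(k)\ge cn^{-1/2}$. If some null set is relevant at order $k$, then for all large $n$,*
$$R_n(k)\ge c\,\ell_n^{-1/2}.$$
*Both bounds hold for the loss that vanishes on the diagonal and has $\Lambda(1,-1)=\delta$ and $\Lambda(-1,1)=1-\delta$.*

For $\delta=1/2$ this loss is a multiple of Hamming loss. For finitely dependent noise $\ell_n$ is bounded, so in that class non-singularity is indeed necessary for vanishing regret.

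**Theorem 3.** *For the channels of Example 1, $R_n(k)\asymp(\log n)^{-1/2}$ for every $k$.*

**Theorem 4.** *Every aperiodic renewal channel with (3) satisfies Assumption 1. If some null set is relevant at order $k$, then*
$$R_n(k)=n^{-1/(2\gamma)+o(1)}.$$
*Otherwise $R_n(k)\asymp n^{-1/2}$.*

The length $n^{1/\gamma+o(1)}$ is that of the longest error-free run in a typical block. The regret in the singular case is its inverse square root.

*Proof of Theorem 1 assuming Theorems 2–4.* The first item follows from Lemma 1 and Theorem 2.

For the second, take an inclusion-minimal null subset of $[-k_0,k_0]$. It is nonempty, so it has a translate containing 0, and this translate is relevant at every order $k\ge2k_0$. Since $t\beta(t)\to0$, we have $\ell_n=o(\sqrt n)$. Now apply Theorem 2.

For the third, use Theorem 3 if $a=0$. Otherwise use Theorem 4 and Example 2, with $h=1$ and $\gamma=1/(2a)$. □

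**Corollary 1.** *For each channel in Theorems 3 and 4 and each loss, there are denoisers and orders $k_n\to\infty$ such that $L_{\hat X}-D_{k_n}\to0$ in probability, uniformly in $x^n$. For every stationary source, their expected loss tends to the optimum attainable with knowledge of the source law.*

Thus both conclusions of [15, Theorem 1] can hold even when every $\Pi_{-k}^k$ is singular.

*Proof.* Use the denoisers of Lemma 1, with $k_n=o(n)$ growing so slowly that their worst-case expected regret tends to zero. The regret is non-negative, so it tends to zero in probability.

For a stationary source and fixed $k$, $\limsup ED_{k_n}$ is at most the least expected loss of a rule of order $k$. By martingale convergence, this decreases as $k\to\infty$ to
$$E\min_{\hat x}E[\Lambda(X_0,\hat x)\mid Z_{-\infty}^\infty],$$
which is a lower bound for every denoiser. □

## 3. Attaining the Lower Bound

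### 3-A. The Gilbert–Elliott Channel

*Proof of Theorem 3.* The noise mixes exponentially, so $\ell_n=O(\log n)$ and Theorem 2 gives the lower bound.

Let $d=1-2\varepsilon_S$, viewed as a function of the stationary state $S$. It has mean zero. Put $b^2=Ed^2$ with $b>0$. In the orthonormal basis $(1,d/b)$, the transition operator and multiplication by $d$ are
$$T=\begin{pmatrix}1&0\\0&\lambda\end{pmatrix},\qquad D=\begin{pmatrix}0&b\\b&b'\end{pmatrix}.$$
Here $b'=d_G+d_B\ne0$, because the two states have unequal probabilities. Replacing $N$ by $-N$ preserves $|\varphi|$, so in bounding $|\varphi|$ we may assume $b'>0$. All entries are then non-negative. For $t_1<\dots<t_r$ with $r\ge2$,
$$|\varphi(\{t_1,\dots,t_r\})|=\big(DT^{t_2-t_1}D\cdots T^{t_r-t_{r-1}}D\big)_{11}\ge b^2(b')^{r-2}\lambda^{t_r-t_1}.\tag{4}$$

The null sets are therefore exactly the singletons. Fix one in $[-k,k]$, take $q=2k+1$, and use a complex Riesz product as in [11]:
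$$F(y)=\sum_{j=1}^My_j-\sqrt M\ \mathrm{Im}\prod_{j=1}^M\Big(1+\frac{\mathrm iy_j}{\sqrt M}\Big).$$
The product has modulus at most $\sqrt e$, so $F$ is within $\sqrt{eM}$ of $\sum_jy_j$. Every monomial of $F$ has degree at least three. Dividing each coefficient by the corresponding value of $\varphi$ gives a function $g$ with $\nu g=F$. By (4), $\|g\|_\infty\le e^{CM}$.

Apply Lemma 2 with $J=1$ and $w_1=M=\lfloor c\log n\rfloor$. For small $c$, the bound (2) is $O(M^{-1/2})$. Lemma 1 finishes the proof. □

### 3-B. Renewal Channels

A polynomial rate needs windows of polynomial length, and the coefficientwise bound above is useless at that length. We instead split $\sum_jy_j$ into pieces that can be nonzero at the channel output essentially only when a long error-free run is present. We then invert the noise law restricted to that event.

The renewal noise is reversible and regenerates at each error. Moreover,
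$$P(\text{no error in }t\text{ consecutive positions})=\delta\sum_{d\ge t}P(\xi>d)=t^{1-\gamma+o(1)}.\tag{5}$$

We use the following coupling theorem [10, Section II.4]. If $\xi$ is aperiodic and $E\xi^{\gamma'}<\infty$ for some $\gamma'\ge2$, then the first common renewal $T\ge0$ of two independent stationary copies satisfies $ET^{\gamma'-1}<\infty$. Switching copies at $T$ gives $\beta(t)\le P(T>t)$. Hence Assumption 1 holds, and
$$\beta(t)\le t^{1-\gamma+o(1)},\qquad\sum_{d\ge t}\beta(d)\le t^{2-\gamma+o(1)}.\tag{6}$$

Fix a null set $A\subseteq[-k,k]$ and $0<\varepsilon<1/(2\gamma)$. Put
$$q=\lceil n^\varepsilon\rceil,\qquad K=\lceil e^{\sqrt{\log n}}\rceil,\qquad r=\lceil\log^2n\rceil .$$
Let $M=K^J$ be the largest power of $K$ with $Mq\le n^{1/\gamma}$. Then $J\le\sqrt{\log n}$ and $M=n^{1/\gamma-\varepsilon+o(1)}$.

From now on $n$ is large, and $X\preceq Y$ means $X\le n^{o(1)}Y$, uniformly over the levels $i\le J$ below. Define thresholds
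$$\Theta_i=(3r)^i\sqrt M\log^2M\preceq\sqrt M,\qquad0\le i\le J .$$

We sum the signs along a $K$-ary tree, clipping at each level. Let $H_0(y)=y$ for a single sign. For a block of $K^i$ signs, let $S_i$ be the sum of $H_{i-1}$ over its $K$ consecutive sub-blocks, and put
$$H_i=\max\{-\Theta_i,\min\{S_i,\Theta_i\}\},\qquad F_i=S_i-H_i .$$
Then $\|F_i\|_\infty\le K\Theta_{i-1}\preceq\sqrt M$, and the amounts removed telescope:
$$\sum_{j=1}^My_j=H_J(y)+\sum_{i=1}^J\sum_IF_i(y|_I).\tag{7}$$
The inner sum runs over the consecutive blocks of length $K^i$.

If $K^i\le\Theta_0$, then $F_i=0$. Fix any other level, and write
$$w=K^i,\qquad s=w/K\ge2,\qquad p=(wq)^{1-\gamma}.$$
*Site $j$* is the time interval $[jq-k,jq+k]$. A *gap* is the open interval between two consecutive errors. A gap *covers* site $j$ if it contains it, in which case $\eta_j=1$. A gap is *long* if it covers at least $s$ of the sites $1,\dots,w$.

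Signed measures on the group $\{\pm1\}^w$ form a commutative algebra under convolution, which we write as a product. They act on functions by $\rho F(y)=\sum_z\rho(z)F(yz)$. In this notation $\nu$ is the law of $\eta_1^w$. Split it as
$$\nu=\nu_{\rm long}+\nu_{\rm short},$$
according to whether or not a long gap exists. The next two lemmas are proved in Appendix B.

**Lemma 3.** *For every $y$, $P\big(F_i(y\eta)\ne0\text{ and no gap is long}\big)\le2^{-r}$.*

**Lemma 4.** *We have $\|\nu_{\rm long}\|\preceq p$, and $\nu_{\rm long}$ has a convolution inverse $\rho$ with $\|\rho\|\preceq1/p$.*

*Proof of Theorem 4 assuming Lemmas 3 and 4.* If no null set is relevant, use Lemma 1 and Theorem 2. Otherwise, (6) gives $\ell_n\le n^{1/\gamma+o(1)}$, and Theorem 2 gives the lower bound.

For the upper bound, set $g_i=\rho F_i$, with $g_i=0$ at the levels where $K^i\le\Theta_0$. By commutativity, $\nu g_i-F_i=\rho\,\nu_{\rm short}F_i$. Since $p\ge1/n$,
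$$\|\nu g_i-F_i\|_\infty\le2^{-r}\|\rho\|\,\|F_i\|_\infty\le n^{-2}.$$
By (7), Lemma 2 applies with $\Theta=\Theta_J+1\preceq\sqrt M$.

We have $\|g_i\|_\infty\preceq\sqrt M/p$. Minkowski's inequality and the two lemmas also give
$$\|\nu(g_i^2)\|_\infty\le\|\rho\|^2\|\nu(F_i^2)\|_\infty\le\|\rho\|^2\|F_i\|_\infty^2\big(\|\nu_{\rm long}\|+2^{-r}\big)\preceq M/p .$$
By (6), $\sum_{d\ge qw}\beta(d)\preceq qwp$. So the square of the contribution of level $i$ to (2) is
$$\preceq\frac{qM}{nwp}=\frac{q^2M(qw)^{\gamma-2}}n\le\frac{(qM)^\gamma}{nM}\le\frac1M .$$
There are $n^{o(1)}$ levels, and $Mq/n\le n^{-1/2}$. Lemma 1 therefore gives
$$R_n(k)\preceq M^{-1/2}=n^{-1/(2\gamma)+\varepsilon/2+o(1)}.$$
As $\varepsilon$ is arbitrary, the theorem follows. □

## 4. Conclusion

Under summable $\beta$-mixing, invertibility of all the channel matrices is exactly the condition for regret of order $n^{-1/2}$ at every window size. Universality can survive without it, but the regret exponent then falls to at most $1/4$, and every value in $[0,1/4]$ is possible.

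Several questions remain. We have treated only binary sequences. When $\delta\ne1/2$, our converse uses a weighted Hamming loss, and we do not know whether the gap holds for ordinary Hamming loss. We also do not know whether it persists under the weaker mixing hypothesis of [15]. Finally, we make no claim that the estimator of Section 3-B can be computed efficiently.

## Appendix A. Proof of Theorem 2

The loss in the theorem can be written as
$$\Lambda(x,\hat x)=\tfrac14\big(|x-m|-\hat x(x-m)\big).$$
We use the identity
$$x_t-m=m(Z_t-1)+Z_t(N_t-m).$$

Fix $B\subseteq[-k,k]$. Consider the two rules that output $-\mathrm{sgn}\,m$ when $z_0=-1$, and output $z_B$ or $-z_B$, respectively, when $z_0=1$. Here $\mathrm{sgn}\,0=1$. Both rules maximize $\hat x\,m(z_0-1)$ for every $z$. Comparing an arbitrary denoiser with the better of the two gives
$$4(L_{\hat X}-D_k)\ge\big\langle h_t(Z^n)(N_t-m)\big\rangle+\tfrac12|W|,\qquad W=\big\langle(1+Z_t)Z_{B+t}(N_t-m)\big\rangle,\tag{8}$$
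where $h_t=\frac12(1-Z_t)\,\mathrm{sgn}\,m-Z_t\hat X_t$ satisfies $|h_t|\le2$. It suffices to bound the mean of (8) under a random input.

**The first bound.** Take $B=\emptyset$ and a uniformly distributed input. Then $Z^n$ is uniform and independent of the noise, so the first term of (8) has mean zero. Given the noise, $W$ is a constant plus the symmetric variable $\langle Z_t(N_t-m)\rangle$. Khintchine's inequality gives $E|W|\ge c(1-|m|)n^{-1/2}$.

**The two priors.** Now let $A$ be a relevant null set, and put $B=A\triangle\{0\}$ and $q=2k+1$. Let $M=\kappa\ell_n$, where the integer $\kappa$ will be chosen last. The constants below do not depend on $\kappa$.

Cover $[1,n]$ by $J$ consecutive *cells* of length $3Mq$. Since $M=o(\sqrt n)$, we have $J\le n/M$ for large $n$. Split the middle third of each cell into $M$ intervals of length $q$, with centers $t_1,\dots,t_M$, and put $A_j=A+t_j$.

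For $\sigma=\pm1$, let the input be independent across cells. On each cell, give it the following density with respect to the uniform law:
$$\frac12\Big(1+\frac\sigma{\sqrt M}\sum_jx_{A_j}\Big)^2=1+\frac\sigma{\sqrt M}\sum_jx_{A_j}+\frac1M\sum_{i<j}x_{A_i}x_{A_j}.\tag{9}$$
The channel annihilates the middle term. Hence the output of one cell has a law $Q$ that does not depend on $\sigma$. We average (8) over a uniformly chosen $\sigma$.

**The second term of (8).** Let $I$ be a nonempty set of diameter at most $2k$. Then $E_\sigma x_I=\sigma/\sqrt M$ if $I$ is one of the sets $A_j$, and $E_\sigma x_I=0$ otherwise. No translate of $B$ is one of these sets, because $|B|\ne|A|$. Also $\mathrm{Cov}(N_A,N_0)=\varphi(B)$. Therefore
$$\frac12\sum_\sigma\sigma E_\sigma\big[(Z_{B+t}+Z_{A+t})(N_t-m)\big]=\frac{\varphi(B)}{\sqrt M}\,\mathbf 1\{t\text{ is a center}\}.$$
The fraction of centers is $1/(3q)+o(1)$, so for large $n$,
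$$\frac12\sum_\sigma E_\sigma|W|\ge\frac{|\varphi(B)|}{4q\sqrt M}.\tag{10}$$

**The first term of (8).** Fix $t$, and let $Z$ denote the output on all $J$ cells. Define the signed measure
$$V_\sigma(z)=E_\sigma[(N_t-m)\mathbf 1\{Z=z\}].$$
Define $v_\sigma$ in the same way, using only the output of the cell containing $t$. By (9), $v_\sigma$ has density $\sigma u'+u''$ with respect to the uniform law, where
$$u'=\frac1{\sqrt M}\sum_j\mathrm{Cov}(N_t,N_{A_j})z_{A_j},\qquad u''=\frac1M\sum_{i<j}E\big[(N_t-m)N_{A_i}N_{A_j}\big]z_{A_i}z_{A_j}.$$
Parseval's identity and (1) give $\|u'\|_2\le C/\sqrt M$.

For $u''$, let $d$ be the diameter of $\{t,t_i,t_j\}$. One of the two extreme points lies at distance at least $d/2$ from both other points. All three factors in the expectation have mean zero, so its absolute value is at most $4\beta(\lceil d/2\rceil-2k)$. There are $O(d)$ pairs $(i,j)$ with a given $d$, and $\sum_{d\ge1}d\,\beta(d)^2<\infty$. Thus $\|u''\|_2\le C/M$, and
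$$\|v_\sigma\|\le C/\sqrt M,\qquad\|v_++v_-\|\le C/M.\tag{11}$$

The outputs on the outer thirds of the cells are uniform, and independent of the noise and of all other outputs. So the law of $(N_t,Z)$ is the image, under a Markov kernel, of the law of the noise at $t$ and on the middle thirds.

Group these noise coordinates into those in the cell of $t$, those to its left, and those to its right. The three groups are at distance at least $M$ from one another. Hence
$$\|V_\sigma-v_\sigma\otimes Q'_\sigma\|\le C\beta(M)\le C/M,$$
where $Q'_\sigma$ is the product of the output laws to the left and to the right of the cell. Decoupling the remaining cells in the same way gives
$$\|Q'_\sigma-Q^{\otimes(J-1)}\|\le2J\beta(M)\le2n\beta(\ell_n)/M\le2/\kappa .$$
Together with (11), these estimates yield
$$\|V_++V_-\|\le\frac CM+\|v_++v_-\|+\|v_-\|\,\|Q'_+-Q'_-\|\le\frac CM+\frac C{\kappa\sqrt M}.\tag{12}$$

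Since $|h_t|\le2$, the right side of (12) bounds the absolute value of the mean of the first term of (8). As $M\ge\kappa$, it is at most $C/\sqrt{\kappa M}$. For a large enough fixed $\kappa$, (8) and (10) therefore give expected regret at least $c/\sqrt M$. This is the second bound. □

## Appendix B. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Fix $y$. Call an interval of sites *calm* if $|\sum_{j\in I}y_j\eta_j|\le\Theta_0$ for each of its subintervals $I$.

Since $E\eta_j=0$, (1) gives $E(\sum_{j\in I}y_j\eta_j)^2\le C|I|$ for every interval $I$. Under this hypothesis, the Rademacher–Menshov inequality [12] bounds the second moment of the largest absolute partial sum by $Cw\log_2^2(2w)$. So $\{1,\dots,w\}$ fails to be calm with probability at most $C/\log^2M\le\delta/2$. Conditionally on an error at any specified time, this probability is at most $1/2$.

Start at the first error at a time $\ge0$. Scan, in order, those of the sites $1,\dots,w$ that lie entirely to its right, until the scanned interval ceases to be calm. If this happens at site $j$, wait for the first error after site $j$ and begin a new scan there. If it never happens, stop.

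By regeneration, each scan is the last with conditional probability at least $1/2$. So with probability at least $1-2^{-r}$ there are at most $r$ scans.

Assume this, and assume that no gap is long. Of the sites skipped during any one wait, all but the last are covered by a single gap. The window is therefore partitioned into at most $r$ calm intervals, alternating with at most $r$ intervals of at most $s+1$ sites each.

The intervals of the second kind meet at most $2r$ of the $K$ sub-blocks. Every other sub-block lies in a calm interval. No clipping occurs within such a sub-block, so $H_{i-1}$ equals its plain sum. The sub-blocks inside any one calm interval then contribute at most $\Theta_0$ in total. Thus
$$|S_i(y\eta)|\le2r\Theta_{i-1}+r\Theta_0\le\Theta_i,$$
and $F_i(y\eta)=0$. □

*Proof of Lemma 4.* We compare $\nu_{\rm long}$ with a measure $\nu_0$ in which all signs outside the long gap are uniform. The difference need not be small relative to $p$, but its powers decay quickly enough for a Neumann series.

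**Counting long gaps.** Let
$$\tau=P(\xi>(s-1)q)\preceq p/(wq),$$
and let $\mathcal N$ be the number of long gaps.

A long gap starting before time 0 leaves $[0,(s-1)q]$ free of errors. By (5) this has probability $\preceq p$. Every other long gap starts in $[0,wq)$, and each such time starts one with probability at most $\tau$. Hence
$$p_1:=E\mathcal N\preceq p,$$
which proves the first assertion. Regeneration at the end of a long gap gives, in the same way,
$$E(\mathcal N-1)^+\le E\binom{\mathcal N}2\le p_1wq\tau\preceq p^2\le p/q.\tag{13}$$
By (5), the probability $p_0$ that one gap covers all $w$ sites satisfies $1/p_0\preceq1/p$.

**A decomposition.** Let $U_a^-$ be the law that is uniform on the coordinates $j<a$ and equals $+1$ elsewhere. Define $U_b^+$ likewise for the coordinates $j>b$.

For a possible long gap $(u,v)$, let $[a,b]\subseteq[1,w]$ be the set of sites it covers. Let $\nu_{u,v}$ be the law of $\eta_1^w$ restricted to the event that $(u,v)$ is a gap, and let $c_{u,v}$ be its mass. Since $\eta=1$ on $[a,b]$,
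$$\nu_{u,v}U_a^-U_b^+=c_{u,v}U_a^-U_b^+ .$$
Summing over the possible long gaps, define
$$\nu_0=\sum c_{u,v}U_a^-U_b^+,\qquad\Delta_+=\sum\nu_{u,v}(1-U_b^+),\qquad\Delta_-=\sum\nu_{u,v}U_b^+(1-U_a^-).$$
Then
$$\nu_{\rm long}=\nu_0+\Delta,\qquad \Delta=\Delta_++\Delta_--\Delta_0,$$
where $\Delta_0=\sum\nu_{u,v}-\nu_{\rm long}$ corrects for multiple counting. By (13), $\|\Delta_0\|\preceq p/q$. Also $\|\Delta\|\le2p_1\preceq p$.

**Inverting $\nu_0$.** Let $c(a,b)$ be the sum of the $c_{u,v}$ whose covered set is $[a,b]$. For all $1\le a,b\le w$, put
$$\lambda(a,b)=\sum_{a'\le a,\ b'\ge b}c(a',b')\in[p_0,p_1].$$
The eigenvalue of $\nu_0$ on the parity $y_I$ is $\lambda(\min I,\max I)$. For $I=\emptyset$ it is $\lambda(w,1)$.

Put $\psi=1/\lambda$, extended by zero to $a=0$ and to $b=w+1$, and let
$$d(a,b)=\psi(a,b)-\psi(a-1,b)-\psi(a,b+1)+\psi(a-1,b+1).$$
Telescoping shows that $\sum_{a,b}d(a,b)U_a^-U_b^+$ has the reciprocal eigenvalues, so it equals $\nu_0^{-1}$.

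By monotonicity, the terms with $a=1$ or $b=w$ have total absolute value at most $3/p_0$. For the other terms, the first two derivatives of $1/x$ give
$$|d(a,b)|\le\frac{c(a,b)}{p_0^2}+\frac2{p_0^3}\Big(\sum_{b'}c(a,b')\Big)\Big(\sum_{a'}c(a',b)\Big).$$
Consequently,
$$\|\nu_0^{-1}\|\le\frac3{p_0}+\frac{p_1}{p_0^2}+\frac{2p_1^2}{p_0^3}\preceq\frac1p.\tag{14}$$

**Powers of $\Delta$.** If a random sign vector $\zeta$ has law $\mu$, replacing its coordinates by uniform ones from the right, one at a time, gives
$$\|\mu(1-U_b^+)\|\le\sum_{j>b}E\big|E[\zeta_j\mid\zeta_1^{j-1}]\big|.\tag{15}$$

Condition on $(u,v)$ being a long gap, and let $b<j\le w$, so that $0<v\le jq+k$. Put $T=\max\{v,(j-1)q+k\}$. We claim that under this conditioning,
$$E\big|E[\eta_j\mid N_{-\infty}^T]\big|\le e(j,v):=2\delta^{-1}\beta(jq-k-T).\tag{16}$$
This is trivial if $T\ge jq-k$. Otherwise, regeneration shows that the inner expectation depends only on $N_v^T$. The conditional law of $N_v^T$ is the same as its law given $N_v=-1$ alone. That event has probability $\delta$, so (1) and $E\eta_j=0$ prove (16). By Assumption 1,
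$$\sum_{0<v\le jq+k}e(j,v)\le C\Big(1+\sum_{t\ge1}\beta(t)+wq\,\beta(q-2k)\Big)\le Cw.\tag{17}$$

Now expand $\Delta_+^h$, using
$$(1-U_b^+)(1-U_{b'}^+)=1-U^+_{\max(b,b')}.$$
A term of the expansion has the form
$$\nu_{u_1,v_1}\cdots\nu_{u_h,v_h}\big(1-U^+_{\max_lb_l}\big).$$
After normalization, the product of the $h$ measures is the law of the coordinatewise product $\zeta$ of $h$ independent conditioned copies of $\eta$.

In (15), enlarge the conditioning to include the past of each copy up to its own time $T$. The conditional mean of $\zeta_j$ then factors over the copies, and its expected absolute value is at most $\prod_le(j,v_l)$. Since $\sum_uc_{u,v}\le\tau$ for each $v$, (17) gives
$$\|\Delta_+^h\|\le\sum_{j=1}^w\Big(\tau\sum_{0<v\le jq+k}e(j,v)\Big)^h\le w(C\tau w)^h.$$

This bound was obtained term by term, and the additional factors $U_b^+$ in $\Delta_-$ have norm one. Time reversal therefore gives the same bound for $\Delta_-^h$.

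Recall that $\tau w\preceq p/q$, and expand $\Delta^h$ by the multinomial theorem. Together with (14) and $\|\Delta\|\preceq p$, this gives a number $\omega=n^{o(1)}$, $\omega\ge1$, such that for all $h\ge0$,
$$\|\nu_0^{-1}\|\le\omega/p,\qquad\|\Delta^h\|\le(\omega p)^h\min\{1,n^2q^{-h}\}.$$

**The inverse.** Put
$$\rho=\sum_{h\ge0}(-\Delta)^h\nu_0^{-h-1}.$$
Each of the boundedly many terms with $h\le4/\varepsilon$ has norm $\preceq1/p$. Each later term has norm at most $(\omega/p)(\omega^2n^{-\varepsilon/2})^h$. So the series converges, $\|\rho\|\preceq1/p$, and $\rho\,\nu_{\rm long}=1$. □
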